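\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\head}[1]{\bigskip{\it #1 ---}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\smallskip\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{XOR clusters first: typical fixed points of negation-symmetric
random Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider randomly wired Boolean networks in which a fraction $\alpha<1$
of the genes is regulated by $K$-input functions drawn from an arbitrary
negation-symmetric law. We study typical fixed points, weighting each network
by its number of fixed points, and define clustering through either
point-to-set correlations or the overlap inside a cluster. For every $K\ge2$
we prove that pure XOR is the unique law with the smallest clustering
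threshold. This establishes, in that sense, an extremal rule proposed by
Correale, Leone, Pagnani, Weigt and Zecchina. The point-to-set threshold is
$(1+o(1))\ln K/\lambda$ whenever the mean sensitivity $\lambda$ is
$K^{1-o(1)}$. The restriction to typical fixed points is necessary for large
$K$: an explicit class has exponentially many macroscopically separated
clusters of rare fixed points at some $\alpha\le16/K$. The order $1/K$ is
optimal.
\end{abstract}

\maketitle

\head{Introduction}
Since Kauffman \cite{Kauffman}, random Boolean networks have served as a
minimal model of gene regulation, in which the sensitivity of the functions
decides between ordered and chaotic dynamics \cite{DP}. Correale, Leone,
Pagnani, Weigt and Zecchina \cite{C1,C2} treated their fixed points as the
solutions of a constraint satisfaction problem. With the cavity method they
found that these split into clusters when the fraction $\alpha$ of regulated
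genes passes a threshold. From the function classes with $K=2$ and $3$ inputs,
and from some with $K=4$, they inferred a general rule: {\em no mixture of
$K$-input functions clusters before pure XOR does}. There are $2^{2^K}$
functions, and each mixture has its own distributional cavity equations, so
the rule cannot be checked case by case.

Rigorous work has concerned particular families of constraints. Clustering
of random linear equations is well understood \cite{IKKM,AM}. For nonlinear
constraints the threshold is now usually defined by the onset of point-to-set
correlations, or reconstruction \cite{MM,KMRSZ}. It is known asymptotically
at large arity for a family of balanced constraints with suitably decaying
Fourier coefficients \cite{MRT} and for $k$-SAT \cite{WYYZ}, and exactly for
some symmetric models of small arity \cite{GP,Gu}. The fixed points of
networks without free inputs are studied in \cite{MTBD}. We know of no earlier
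theorem that identifies the extremal function at a given arity.

Here we prove the rule for typical fixed points, for every $K$ and every
mixture of the classes of \cite{C1}. A known comparison with erasure channels
\cite{RP,GP,Gu} bounds the cavity equations by a recursion for two numbers.
The main new step bounds that recursion, for all Boolean functions at once,
by the one for XOR. We then show that exponentially rare fixed points can
cluster much earlier.

\head{The model}
Fix $K\ge2$ and $0<\alpha<1$. The genes $i=1,\dots,N$ carry spins $x_i=\pm1$.
The first $M=\lfloor\alpha N\rfloor$ are regulated and the others are external
inputs. Each regulated gene $a$ is the output of a {\em gate}, which has
uniformly random inputs $a_1,\dots,a_K$ and a function
$F_a:\{\pm1\}^K\to\{\pm1\}$ of law $\rho$. All choices are independent. A
fixed point solves
\begin{equation}
x_a=F_a(x_{a_1},\dots,x_{a_K}),\qquad a=1,\dots,M .
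\end{equation}
Throughout, $\rho$ is {\em negation-symmetric}: it is invariant under negating
the output or any one input. Constants and functions that ignore some inputs
are allowed. The XOR law is uniform on $\pm x_1\cdots x_K$.

For a Boolean function $h$, let $\hat h(S)$ be its Fourier coefficients. Its
sensitivity $I(h)=\sum_S|S|\hat h(S)^2$ is the sum over $i$ of the probability
that flipping $x_i$ changes $h$ \cite{OD}. Put
\[
\lambda=\E_\rho I(F),\qquad A(q)=\E_\rho\sum_S\hat F(S)^2q^{|S|}.
\]
Then $A(1)=1$, and $\lambda\le K$ with equality only for XOR.

The number $Z$ of fixed points has mean $\bar Z=2^{N-M}$. To draw a {\em
typical fixed point}, weight the networks by $Z/\bar Z$ and choose one of
their fixed points $x$ uniformly. We write $\E^*$ for this average.
Equivalently, draw $x$ uniformly, draw the network independently, and negate
every $F_a$ that $x$ violates. This is the planted law \cite{AC}. We compare
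it with the unweighted law after Lemma 1.

\head{Clustering and the XOR threshold}
Two genes are adjacent if they occur in a common gate. Following \cite{C1},
two fixed points lie in the same {\em $L$-cluster} if they are joined by a
sequence of fixed points with at most $L$ flips per step. With $\mathcal N$
denoting the network and $i$ a uniformly random gene, define
\begin{align*}
q_0&=\lim_{N\to\infty}\E^*\big(\E^*[x_i\mid\mathcal N]^2\big),\\
q_1&=\lim_{L\to\infty}\limsup_{N\to\infty}
 \E^*\big(\E^*[x_i\mid\mathcal N,\ \text{the $L$-cluster of }x]^2\big),\\
q_\infty&=\lim_{n\to\infty}\lim_{N\to\infty}
 \E^*\big(\E^*[x_i\mid\mathcal N,\ (x_j)_{\mathrm{dist}(i,j)\ge n}]^2\big).
\end{align*}
Thus $q_0$ is the mean overlap of two independent fixed points, and $q_1$ that
of two fixed points in one cluster. We shall see that the limits exist and
that $q_0\le q_1\le q_\infty$. There are two natural thresholds,
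\[
\alpha_d=\inf\{\alpha:q_\infty>q_0\}\ \le\ \alpha_g=\inf\{\alpha:q_1>q_0\},
\]
where $\inf\emptyset=1$. The first is the point-to-set threshold of
\cite{MM,KMRSZ}. At the second, typical clusters acquire macroscopically
different mean expression profiles.

Let $\psi(b)=b/(1-e^{-b})$, which increases from $\psi(0)=1$, and set
\begin{equation}
\alpha_K=\min_{b>0,\ \psi(b)\le K}a_K(b),\qquad
a_K(b)=\frac{\psi(b)}K\left(1+\frac{K-\psi(b)}{K(e^b-1)}\right)^{K-1}.
\label{eq:aK}
\end{equation}
For $K=2,3,4$ this gives $0.8839$, $0.782$ and $0.699$, the XOR values
of \cite{C1}.

\stmt{Theorem 1} {\em Let $K\ge2$. For the XOR law,
$\alpha_d=\alpha_g=\alpha_K$. For every other negation-symmetric law on
$K$-input functions, $\alpha_K<\alpha_d\le\alpha_g$.}
\medskip

The next four sections give the proof.

\head{Pairs of fixed points}
We first determine $q_0$. Write $Q(x,x')=N^{-1}\sum_ix_ix'_i$.

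\stmt{Lemma 1} {\em The ratio $\E Z^2/\bar Z^2$ is bounded in $N$, and $q_0$
is the unique solution of $q=\alpha A(q)$ in $[-1,1]$.}

\pf The function $\varphi(q)=\alpha A(q)-q$ is convex on $[0,1]$, with
$\varphi(0)\ge0>\varphi(1)$. It therefore has exactly one zero $\bar q$ there,
and $\varphi'(\bar q)<0$. For $q<0$ we have $A(q)\ge q$, so $\varphi(q)>0$.
Hence $|\varphi(q)|\ge c|q-\bar q|$ on $[-1,1]$. Here and below, $c$ and $C$
are positive constants independent of $N$.

By negation symmetry, two configurations of overlap $Q$ both satisfy gate $a$
with probability $(1+x_ax'_aA(Q))/4$. Summing over pairs, the expected number
of ordered pairs of fixed points with overlap $Q$ is $\bar Z^2\Prob(S_Q=NQ)$.
Here $S_Q$ is a sum of $N$ independent signs, of which $N-M$ are fair and $M$
have mean $A(Q)$. The fair signs sum to $k$ with probability at most
$CN^{-1/2}e^{-ck^2/N}$. Hoeffding's inequality for the other signs then gives
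\[
\Prob(S_Q=NQ)\le CN^{-1/2}e^{-cN(Q-\bar q)^2}.
\]
Summing over $Q$ proves the first claim. It also shows that the number $Y$ of
pairs with $|Q-\bar q|>\delta$ has $\E Y=o(\bar Z^2)$. For any $\epsilon>0$,
splitting according to whether $Z<\epsilon\bar Z$ gives
$\E^*(Y/Z^2)\le\epsilon+\E Y/(\epsilon\bar Z^2)$. So the overlap of two
independent fixed points tends to $\bar q$ in probability, and $q_0=\bar q$.
\done

By the Paley--Zygmund inequality, $Z\ge\bar Z/2$ with probability bounded away
from zero. By Cauchy--Schwarz, a network observable $0\le\Delta\le1$ satisfies
$\E^*\Delta\to0$ if and only if $\E[\Delta;Z\ge\epsilon\bar Z]\to0$ for every
$\epsilon>0$. The weighting thus disregards only those networks with
$o(\bar Z)$ fixed points.

\head{Reduction to erasures}
An observation $O$ of a spin $X$ is {\em symmetric} if some involution of its
values exchanges its laws given $X=1$ and given $X=-1$. The orbit of $O$ under
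the involution is independent of $X$. Given the orbit, $O$ amounts to a noisy
copy of $X$ with a known correlation $m$. Call $\E m^2$ the {\em strength} of
$O$. For uniform $X$ it equals $\E(\E[X|O]^2)$. An {\em erasure} of strength
$u$ shows $X$ with probability $u$ and shows nothing otherwise.

The next lemma is a form of the comparison of Roozbehani and Polyanskiy
\cite{RP}; see also \cite[Corollary 7]{Gu}.

\stmt{Lemma 2} {\em Let a bounded variable $U$, side information $S$ and spins
$X_1,\dots,X_k$ have any joint law. Given these, let $O_j$ be independent
symmetric observations of the $X_j$, of strengths at most $u_j\le1$. Replacing
each $O_j$ by an erasure of strength $u_j$ does not decrease
$\E(\E[U|S,O_1,\dots,O_k]^2)$.}

\pf Replace one observation at a time, conditioning on $S$ and on the others.
Then $X_j$ has some mean $\mu$, and $\E[U|X_j]$ is affine in $X_j$. So it
suffices to compare variances of $\E[X_j|O_j]$. For a noisy copy with
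correlation $m$ this variance is
$m^2(1-\mu^2)^2/(1-m^2\mu^2)\le m^2(1-\mu^2)$. For the erasure it is
$u_j(1-\mu^2)$.
\done

For a Boolean function $h$, put
\[
g(h)=\hat h(\emptyset),\qquad w(h)=\sum_i\hat h(i)^2,\qquad
\kappa(h)=\frac{w(h)}{1-g(h)^2},
\]
with $\kappa=0$ for constants. Draw $F$ from $\rho$. Independently for each
input, leave it free with probability $p=1-u$ and otherwise fix it to a random
sign. Call the resulting function $h$, and define
\[
y=\E\,\kappa(h),\qquad B(u)=y/p .
\]
The function $B$ is a polynomial, and $\E\,g(h)^2=A(u)$ by orthogonality.

These quantities describe a gate observed through erasures. If its inputs are
seen with strength $u$, its output is seen with strength $A(u)$. In the other
direction, an unseen input $i$ receives no information unless the output is
seen. If the output is seen, then $\E[x_i|h=\pm1]=\pm\hat h(i)/(1\pm g)$,
whose mean square is $\hat h(i)^2/(1-g^2)$. So if the output is seen with
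strength $r$ and the other inputs with strength $u$, a uniformly chosen input
is seen with strength $rB(u)/K$. In particular $B$, like $A$, is nondecreasing
on $[0,1]$.

Under the planted law, the depth-$n$ neighborhood of a random gene converges
in total variation to a random tree with independent uniform spins. The root
is the output of a child gate with probability $\alpha$. It is also an input,
in a uniform position, of ${\rm Poisson}(\alpha K)$ child gates. A gene
reached as an input has the same offspring law. A gene reached as an output
has only the Poisson family. Given the function of a gate, its input spins are
uniform and its output is their image.

Conditioning on the spins at distance at least $n$ removes all dependence on
the rest of the network. Hence $q_\infty$ is the decreasing limit, as
$n\to\infty$, of the strength with which the tree, its functions and its
depth-$n$ spins observe the root. If the ball of radius $n$ has at most $L$
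genes, the spins at distance at least $n$ determine the $L$-cluster. Jensen's
inequality therefore gives $q_0\le q_1\le q_\infty$.

Each subtree is a symmetric observation of its root, since one may negate that
gene in all its child gates. Apply Lemma 2 at each gate and then at each gene.
By induction, the depth-$n$ strengths for the two types of gene are at most
$u_n$ and $r_n$ respectively, where $u_0=r_0=1$ and
\begin{equation}
1-r_{n+1}=e^{-\alpha r_nB(u_n)},\qquad
1-u_{n+1}=(1-\alpha A(u_n))\,e^{-\alpha r_nB(u_n)} .
\label{eq:rec}
\end{equation}
This map is monotone, so $(u_n,r_n)$ decreases to its largest fixed point
$(u,r)$. If $r=0$, then $u=\alpha A(u)$, and Lemma 1 gives $q_\infty=q_0$.

Suppose that $r>0$, and write $r=1-e^{-b}$. Then
\begin{equation}
\psi(b)=\alpha B,\qquad pe^b=1-\alpha A>0 .
\label{eq:fp}
\end{equation}
Let $G(b)=(e^b-1)/b=e^b/\psi(b)$. The first equation gives
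$pe^b=\alpha yG(b)$, so the second becomes
\begin{equation}
yG(b)+A=1/\alpha .
\label{eq:fp2}
\end{equation}
Define $H(z)=0$ for $z\le1$ and $H(\psi(b))=G(b)-1$ for $b>0$, and put
\[
\Phi_\rho(\alpha,p)=yH(\alpha B)+y+A .
\]
This function is continuous and nondecreasing in $\alpha$, and it equals $1$
at $p=0$. We have proved the criterion
\begin{equation}
\max_{0\le p\le1}\Phi_\rho(\alpha,p)<1/\alpha
\quad\Longrightarrow\quad q_\infty=q_0 .
\label{eq:crit}
\end{equation}

\head{The pure XOR network}
Let $J\sim{\rm Bin}(K,p)$ be the number of free inputs, and let
$P_0,P_1,P_{2+}$ be the probabilities of $J=0$, $J=1$ and $J\ge2$. For XOR we
have $A=u^K=P_0$, $y=P_1$, $B=Ku^{K-1}$ and $q_0=0$. Eliminating $u$ from
(\ref{eq:fp}) gives $\alpha=a_K(b)$ with $\psi(b)<K$, and conversely. The
function $a_K$ diverges as $b\to0$ and equals $1$ where $\psi(b)=K$. So for
$\alpha<1$, the limit $r$ is positive exactly when $\alpha\ge\alpha_K$.

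Call a gene of the tree {\em determined} if it lies at depth $n$, or if all
the other genes of one of its child gates are determined. The corresponding
probabilities obey (\ref{eq:rec}) exactly. Two fixed points that differ at a
determined gene above depth $n$ also differ at a determined child. So a
determined root is constant on every $L$-cluster with $L\le n$. Hence
$q_1\ge u\ge r>0$ for $\alpha\ge\alpha_K$. This proves the first half of
Theorem 1.

Next suppose that $\Phi_{\rm XOR}(\alpha,p)\ge1/\alpha$ for some $\alpha<1$
and some $p$. Since $y+A\le1$, we must have $\alpha B=\psi(b)$ with $b>0$, and
$pe^b\ge1-\alpha A$. The map (\ref{eq:rec}) then does not decrease either
coordinate of $(1-p,1-e^{-b})$. By monotonicity $r>0$, so $\alpha\ge\alpha_K$.

This yields the last of the bounds
\begin{equation}
\alpha_2<1,\qquad \alpha_3<4/5,\qquad \alpha_K<3/4\quad(K\ge4).
\label{eq:num}
\end{equation}
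The first two follow from $a_2(0.9)<0.89$ and $a_3(1.5)<0.79$. For the last,
take $p=2/(7K)$. Then
\begin{equation}
u^{K-1}\ge e^{-2/7}>\tfrac34,\qquad P_0\ge\tfrac57,\qquad
P_1\ge\tfrac3{14},\qquad P_{2+}\le\tfrac2{49}.
\label{eq:test}
\end{equation}
At $\alpha=3/4$ and $K\ge4$ we get $\alpha B>9/4>\psi(1.9)$. Since
$G(1.9)>2.99$, it follows that $\Phi_{\rm XOR}>1.35>1/\alpha$, and this
persists for slightly smaller $\alpha$.

Finally, letting $\alpha\uparrow\alpha_K$ gives
\begin{equation}
\Phi_{\rm XOR}(\alpha_K,p)\le1/\alpha_K\qquad\text{for all }p .
\label{eq:xor}
\end{equation}

\head{General functions}
An XOR gate says nothing about either of two unseen inputs. Other gates do,
and this could make them cluster earlier. The next lemma shows that they pay
for this ability with lost sensitivity.

\stmt{Lemma 3} {\em Every Boolean function $h$ of $j$ variables satisfies
\[
{\rm(a)}\ \ \kappa\le\min(1,I),\qquad
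{\rm(b)}\ \ \kappa+g^2\le2(1-I/j)\ \text{ if }j\ge2,\qquad
{\rm(c)}\ \ \kappa+\tfrac45g^2\le1 .
\]}

\pf (a) Parseval's identity gives $w\le1-g^2$. Moreover $|\hat h(i)|$ is at
most the probability that flipping $x_i$ changes $h$. It is also at most
$1-|g|\le1-g^2$, because $|g\pm\hat h(i)|\le1$. Hence $w\le(1-g^2)I$.

(b) We have $\kappa=w+\kappa g^2\le w+g^2$, and
\[
j-I=\sum_S(j-|S|)\hat h(S)^2\ge jg^2+(j-1)w\ge\tfrac j2(2g^2+w).
\]

(c) Assume $w>0$. Let $D$ be the set on which $h$ takes its rarer value. It
has measure $a=(1-|g|)/2$, and $1-g^2=4a(1-a)$. The variable
$V=\sum_i\hat h(i)x_i/\sqrt w$ is symmetric, so its positive part satisfies
$\E V_+^2=1/2$ and $\E V_+^4\le3/2$. Since $\sqrt w=2|\E[V1_D]|$, H\"older's
inequality gives
\[
\kappa\le\frac1{1+|g|},\qquad \kappa\le\frac{\sqrt{3a/2}}{1-a}.
\]
The convex function $1/(1+t)+4t^2/5$ is at most $1$ at $t=0$ and at $t=5/7$.
This settles $|g|\le5/7$. Otherwise $a<1/7$, so $\kappa\le1.43\sqrt a$, while
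$1-\frac45g^2\ge\frac15+\frac{96}{35}a\ge1.48\sqrt a$.
\done

\stmt{Lemma 4} {\em On $z>0$, the function $zH(z)$ is convex and
nondecreasing, and $H(z)/z^{5/2}$ is nondecreasing.}

\pf With $\xi=e^b$, we have $\psi=\int_0^1\xi\,d\tau/(1-\tau+\tau\xi)$, which
is increasing and concave in $\xi$. So $zH(z)=e^b-z$ is convex for $z\ge1$. It
is nonnegative there and vanishes at $z=1$, which proves the first claim.

Since $\psi'/\psi=(G-1)/(bG)$, the second claim amounts to
$bGG'\ge\frac52(G-1)^2$. The coefficient of $b^n$ in $G^2$ is
$e_n=(2^{n+2}-2)/(n+2)!$. The difference of the two sides vanishes at $b=0$,
and for $n\ge1$ its coefficient is $(n-5)e_n/2+5/(n+1)!$. This is positive for
$n\ge5$, so the difference is at least
\[
\frac b{720}\,(360-30b-30b^2-b^3+5b^4).
\]
For $b\le2$ the bracket is at least $172$. For $b\ge2$ it is at least
$\frac92b^4-45b^2+360>0$.
\done

We now show that every law lies below a combination of XOR and one reference
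curve, which represents gates of half the maximal sensitivity. For $0<p\le1$
put
\[
y_*=\tfrac12P_1+P_{2+}=\E\min(J/2,1),\qquad \Phi_*=1+y_*H(\alpha y_*/p).
\]

\stmt{Lemma 5} {\em At $\alpha=\alpha_K$ we have $\Phi_*<1/\alpha_K$ for all
$0<p\le1$.}

\pf Put $t=K\alpha_K/2$ and $\sigma=2y_*/(Kp)\le1$, so that
$\Phi_*=1+y_*H(\sigma t)$. We use (\ref{eq:num}) throughout. For $K=2$ we have
$t<1$, so $\Phi_*=1$. For $K=3$ we have $t<1.2<\psi(0.4)$, so
$\Phi_*\le G(0.4)<5/4<1/\alpha_3$.

Let $K\ge4$. We claim that $y_*\sigma^{5/2}\le0.51$. If $Kp\ge4$, then
$\sigma\le1/2$ and the claim is clear. Otherwise write $Kp=4\nu$. Among sums
of $K$ independent Bernoulli variables with a given mean, the binomial
minimizes the expectation of a concave function \cite{Hoeffding}. Comparing
$J$ with ${\rm Bin}(4,\nu)$ gives $\sigma\le1-\nu^2+\nu^3/2$. Therefore
\[
y_*\sigma^{5/2}=2\nu\sigma^{7/2}\le2\nu\,(1-\nu^2+\nu^3/2)^{7/2}.
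\]
The derivative of the right side has the sign of $1-8\nu^2+23\nu^3/4$, whose
only zero in $[0,1]$ lies between $0.42$ and $0.43$. The maximum is thus at
most $0.86\times0.8607^{7/2}<0.51$, as claimed.

Put $\Lambda=1/\alpha_K-1>1/3$. Apply (\ref{eq:xor}) at the point used in
(\ref{eq:test}). With Lemma 4 this gives
\[
\Lambda\ge\tfrac3{14}H(\tfrac32t)-\tfrac2{49}\ge0.59\,H(t)-\tfrac2{49}.
\]
By Lemma 4 again,
$\Phi_*-1\le y_*\sigma^{5/2}H(t)\le\frac{51}{59}(\Lambda+\frac2{49})<\Lambda$.
\done

\noindent{\it End of the proof of Theorem 1.}
Let $\rho$ differ from the XOR law, so that $s=\lambda/K<1$. Take
$\alpha=\alpha_K$ and $p>0$. Given $J=j$, the restricted function has
$\E I(h)=js$. If $J\le1$, then $\kappa=I$ and $\kappa+g^2=1$.

Suppose first that $s\ge1/2$, and put $\theta=2(1-s)\in(0,1]$. Lemma 3(b) gives
\begin{align*}
y&\le sP_1+\theta P_{2+}=(1-\theta)P_1+\theta y_*,\\
y+A&\le P_0+P_1+\theta P_{2+}=(1-\theta)(P_0+P_1)+\theta .
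\end{align*}
By Lemma 4, $yH(\alpha y/p)$ is convex and nondecreasing in $y$. With
(\ref{eq:xor}) and Lemma 5, this yields
\[
\Phi_\rho\le(1-\theta)\,\Phi_{\rm XOR}+\theta\,\Phi_*<1/\alpha_K .
\]

Suppose next that $s<1/2$ and $K\ge3$. Then $y\le y_*$ by Lemma 3(a). Put
$\gamma=\max\{5/4,\,1+H(\alpha y_*/p)\}$, so that
$\Phi_\rho\le\E(\gamma\kappa+g^2)$. Given $J=0$ this expectation is $1$. Given
$J=1$ it is at most $1+(\gamma-1)/2$. Given $J\ge2$ it is at most $\gamma$, by
Lemma 3(c). Hence
\[
\Phi_\rho\le1+(\gamma-1)y_*\le\max\{5/4,\Phi_*\}<1/\alpha_K .
\]

If $s<1/2$ and $K=2$, then $B\le\lambda<1$ by Lemma 3(a), so $H(\alpha B)=0$.
On two variables, $\kappa+g^2$ equals $1$ for constants and literals, $11/12$
for the AND-OR class, and $0$ for XOR. So $\Phi_\rho\le1$.

In all cases $\max_p\Phi_\rho(\alpha_K,p)<1/\alpha_K$. By continuity and
monotonicity, criterion (\ref{eq:crit}) holds for all $\alpha$ up to some
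value larger than $\alpha_K$.
\done

\head{Many inputs}
The same recursion relates clustering to the sensitivity. Chaotic dynamics is
expected from $\alpha=1/\lambda$ on \cite{DP,C2}. For large $\lambda$, typical
fixed points cluster later by at least a factor $\ln\lambda$.

\stmt{Theorem 2} {\em For every negation-symmetric law with $\lambda>1$,
\[
\min\Big\{\frac45,\ \frac{\ln\lambda}{\lambda-1}\Big\}\ \le\ \alpha_d\ \le\
\frac1\lambda\,\min_{b>0}\frac b{(1-e^{-b})^K}.
\]
In particular, $\alpha_d=(1+o(1))\ln K/\lambda$ if $K\to\infty$ and
$\lambda=K^{1-o(1)}$.}

\pf Suppose that $\alpha<4/5$ and $r>0$. By (\ref{eq:fp2}) and Lemma 3(c),
$1/\alpha\le\max\{5/4,G(b)\}$, so $\alpha\ge1/G(b)$. By Lemma 3(a),
$B\le\lambda$, so also $\alpha\ge\psi(b)/\lambda$. The first bound decreases
in $b$ and the second increases. Both equal $\ln\lambda/(\lambda-1)$ at
$b=\ln\lambda$. This proves the lower bound.

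For the upper bound, call the genes at depth $n$ {\em forced}. Call any other
gene forced if it is an input of a child gate whose other $K$ genes are forced
and whose value changes when this input is flipped. By induction, the
observation reveals which genes are forced, together with their spins. By
symmetry, whether a gene is forced is independent of its spin. The probability
that the root is forced therefore obeys
$f_{n+1}=1-\exp(-\alpha\lambda f_n^K)$, with $f_0=1$. If
$\alpha\lambda\ge b/(1-e^{-b})^K$, then $f_n\ge1-e^{-b}$ for all $n$.

The conditional mean of $F$, given independent observations of its inputs, is
its Fourier expansion evaluated at their conditional means. Each input is seen
with strength at least $q_0$. So the gate regulating the root, which is
present with probability $\alpha$, provides strength at least
$\alpha A(q_0)=q_0$. That observation and the root spin are jointly
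independent of whether the root is forced. Hence
$q_\infty\ge1-e^{-b}+e^{-b}q_0>q_0$. Taking $b=\ln K+\ln\ln K$ gives the last
statement.
\done

This also covers Kauffman's biased ensemble, in which the entries of a truth
table are independent and equal $1$ with a fixed probability $\pi\in(0,1)$.
That law is invariant under negating inputs. Multiplying each gene by an
independent random sign makes it negation-symmetric and preserves the geometry
of the fixed points. So there $\alpha_d\sim\ln K/(2\pi(1-\pi)K)$.

\head{Beyond typical fixed points}
In \cite{C1} the unclustered phase is described as one in which {\em all}
fixed points are connected. For large $K$, that property can fail well below
$\alpha_K\sim\ln K/K$. In this section networks are not weighted, and w.h.p.\
means with probability tending to one as $N\to\infty$.

\stmt{Theorem 3} {\em (a) For each $K\ge500$ there are a class of $K$-input
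functions, a value $\alpha\le16/K$ and constants $c,\delta>0$ such that,
w.h.p., the fixed points form at least $e^{cN}$ distinct
$(\delta N/2)$-clusters.

(b) If $\alpha<1/K$, then for every law, w.h.p., any two fixed points lie in
the same $L$-cluster with $L=O(\ln^2N)$.}
\medskip

That rare solutions can freeze before typical ones is familiar from cavity
studies of other models \cite{BDSZ}. The proof of separation below follows the
core and sparsity method of \cite{AC}.

\smallskip\noindent{\it Proof of (a).}
Write $K=\ell+30R$ with $2\le\ell\le31$, and take $\alpha=1/(2R)\le16/K$.
Divide the inputs into $\ell$ {\em leading} inputs and $R$ blocks of $30$. Let
$\varepsilon_0,\dots,\varepsilon_R$ be independent uniform signs. Let $\chi=1$
if the product over block $k$ equals $\varepsilon_k$ for every $k$, and
$\chi=-1$ otherwise. Let $F$ be $\varepsilon_0\chi$ times the product of the
leading inputs. Call a fixed point {\em special} if $\chi=1$ at every gate.

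{\em Existence.} The special fixed points solve $(R+1)M$ parity equations with
independent uniform signs. Their number $Z_s$ satisfies
\[
\frac{\E Z_s^2}{(\E Z_s)^2}
=\E_z\Big[(1+Q^{30})^{RM}\prod_{a\le M}(1+z_aQ^\ell)\Big],
\]
where $z$ is uniform in $\{\pm1\}^N$ and $Q=N^{-1}\sum_iz_i$. As $Q$ is of
order $N^{-1/2}$, the integrand tends to $1$ in probability. It is at most
$e^{0.4NQ^2}$, because $RM\le N/2$, $\ln(1+Q^{30})\le Q^2\ln2$ and
$\alpha<0.05$. The Gaussian integral gives $\E_ze^{0.45NQ^2}\le\sqrt{10}$, so
the integrand is uniformly integrable. Hence $Z_s/\E Z_s\to1$ in probability.
The range $Q\ge1/2$ contributes at most $\sqrt{10}\,e^{-N/80}$. So w.h.p.\ at
most $e^{-cN}Z_s^2$ pairs of special fixed points have overlap at least $1/2$.

{\em A core.} Let $W_0$ be the set of all genes. Let $W_{n+1}$ consist of the
genes with at least three supporting gates. A gate {\em supports} $v$ if $v$
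lies in one of its blocks, and the rest of that block, the leading inputs and
the output all lie in $W_n$. The sets $W_n$ decrease.

On the limiting tree, a gene lies in a block of ${\rm Poisson}(15)$ child
gates, and support involves at most $61$ other genes. We have
$15\times0.999^{61}>14$ and $\Prob({\rm Poisson}(14)\ge3)>0.999$. By
induction, using child gates only, the root lies in $W_n$ with probability at
least $0.999$. The neighborhoods of two random genes are asymptotically
independent, so $|W_n|\ge0.99N$ w.h.p.\ for each fixed $n$.

{\em Sparsity.} For a set $U$ of $\beta N$ genes, let $k_a$ count the
positions of gate $a$, including its output, that hold a gene of $U$. Put
$T(U)=\sum_a(k_a-1)_+$. The expectation of $\beta^{-(k_a-1)_+}$ is at most
$2^K$ if $a\in U$, and at most $1+2^K\beta$ otherwise. Markov's inequality
gives
\[
\Prob\big(T(U)\ge\tfrac54|U|\big)\le(C\beta^{5/4})^{|U|},
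\]
where $C$ depends only on $K$. There are at most $(e/\beta)^{|U|}$ sets of
this size. So for some $0<\delta<0.1$, w.h.p.\ $T(U)<\frac54|U|$ whenever
$\delta N/3\le|U|\le\delta N$.

{\em Separation.} Choose $n\le20/\delta$ with
$|W_n\setminus W_{n+1}|\le\delta N/20$. Let $x$ be special, let $x'$ be any
fixed point, and put $U=\{v\in W_n:x_v\ne x'_v\}$. Every gate supporting a
gene $v\in U\cap W_{n+1}$ has $k_a\ge2$. Otherwise, in passing from $x$ to
$x'$, the product over the block of $v$ would change while the leading inputs
and the output would not, and $x'$ would violate the gate. Since
$k_a-1\ge k_a/2$ for these gates,
\[
T(U)\ge\tfrac32\,(|U|-\delta N/20).
\]
Together with sparsity, this excludes $\delta N/3\le|U|\le\delta N$.

A sequence of fixed points starting at $x$, with at most $\delta N/2$ flips
per step, cannot cross this gap. So every point of the cluster of $x$ is
within distance $(0.01+\delta/3)N$ of $x$, and has overlap above $1/2$ with
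it. If cluster $k$ contains $n_k$ special fixed points, it follows that
$\sum_kn_k^2\le e^{-cN}Z_s^2$. By Cauchy--Schwarz there are at least $e^{cN}$
clusters.

\smallskip\noindent{\it Proof of (b).}
Direct each edge from input to output, and let $W$ be the set of genes from
which a directed cycle can be reached. Counting paths that close on themselves
gives $\E|W|\le K\sum_{k\ge0}(k+1)(\alpha K)^k<\infty$, so $|W|\le\ln N$
w.h.p. The exploration downstream of a gene is dominated, while it has size
$o(N)$, by a subcritical branching process with binomial offspring. So w.h.p.\
every gene has $O(\ln N)$ genes downstream.

The set $W$ contains all inputs of its members, and the rest of the network is
acyclic. A fixed point is therefore specified by a solution on $W$ and by
arbitrary values of the external inputs outside $W$. Changing one of these
inputs, or the whole solution on $W$, flips $O(\ln^2N)$ genes.
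\done

The class in (a) has $2\le\lambda<32$, so $\alpha_d>0.11$ by Theorem 2. Its
rare fixed points thus cluster earlier than its typical ones by a factor of
order $K$.

\head{Conclusion and outlook}
Among all negation-symmetric laws with $K$ inputs, XOR alone has the smallest
clustering threshold for typical fixed points. The explicit number
(\ref{eq:aK}) thus bounds the phase diagram of every mixture of function
classes, including the XOR and AND-OR mixtures of \cite{C1}. For large $K$ the
earliest possible clustering of typical fixed points occurs at
$\alpha\sim\ln K/K$. The earliest macroscopic separation of any fixed points
occurs at $\alpha$ of order $1/K$.

\head{Open questions}
Theorem 1 shows that below $\alpha_K$ typical clusters share one mean
expression profile and that point-to-set correlations decay. We have not
proved that a single cluster then holds almost all fixed points; for $k$-SAT
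with large $k$ such a statement is proved in \cite{WYYZ}. The numerical
thresholds of \cite{C1,C2} came from survey propagation, which weights
clusters differently, and we make no claim about those equations. It also
remains open whether rare fixed points separate below $\alpha_K$ for small
$K$, and whether the constant $16$ in Theorem 3 can be lowered to $1+o(1)$.

\begin{thebibliography}{99}

\bibitem{Kauffman} S. A. Kauffman, J. Theor. Biol. {\bf 22}, 437 (1969).

\bibitem{DP} B. Derrida and Y. Pomeau, Europhys. Lett. {\bf 1}, 45 (1986).

\bibitem{C1} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina,
{\em Core percolation and onset of complexity in Boolean networks},
arXiv:cond-mat/0412443.

\bibitem{C2} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina,
{\em Computational core and fixed-point organisation in Boolean networks},
arXiv:cond-mat/0512089.

\bibitem{IKKM} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari,
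Ann. Appl. Probab. {\bf 25}, 2743 (2015).

\bibitem{AM} D. Achlioptas and M. Molloy, Random Struct. Algorithms {\bf 46},
197 (2015).

\bibitem{MM} M. M\'ezard and A. Montanari, J. Stat. Phys. {\bf 124}, 1317
(2006).

\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian
and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA {\bf 104}, 10318 (2007).

\bibitem{MRT} A. Montanari, R. Restrepo and P. Tetali, {\em Reconstruction and
clustering in random constraint satisfaction problems}, arXiv:0904.2751.

\bibitem{WYYZ} C. Wang, Y. Yin, Y. Yu and Y. Zhang, {\em Single-variable
connectivity in random $k$-SAT}, arXiv:2611.05981.

\bibitem{GP} Y. Gu and Y. Polyanskiy, {\em Weak recovery threshold for the
hypergraph stochastic block model}, arXiv:2303.14689.

\bibitem{Gu} Y. Gu, {\em Exact reconstruction thresholds on hypertrees over a
symmetric binary alphabet}, arXiv:2606.21699.

\bibitem{MTBD} S. Marcus, A. M. Turner, G. Bunin and B. Derrida, {\em Fixed
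points of Boolean networks with sparse connections}, arXiv:2603.01008.

\bibitem{RP} H. Roozbehani and Y. Polyanskiy, {\em Low density majority codes
and the problem of graceful degradation}, preprint (2019), Lemma 2.

\bibitem{OD} R. O'Donnell, {\em Analysis of Boolean Functions} (Cambridge
University Press, 2014).

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, {\em Algorithmic barriers from
phase transitions}, Proc. 49th IEEE FOCS, 793 (2008).

\bibitem{Hoeffding} W. Hoeffding, Ann. Math. Statist. {\bf 27}, 713 (1956).

\bibitem{BDSZ} A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborov\'a,
J. Stat. Mech. 053401 (2016).

\end{thebibliography}

\end{document}
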